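# A Bounded Number of Decision Rounds Suffices for Order-Independent Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods approximate the optimal value of a discounted Markov Decision Problem (MDP) with an effort that is independent of the number of states but exponential in the horizon. We study MDPs from online optimization in which requests are i.i.d., each request admits at most $c$ controls, stage costs lie in $[0,G]$, and the accumulated cost does not depend on the order of the decisions. No convexity is assumed. We prove that $O((c/\varepsilon)\log(2/\varepsilon))$ rounds, each using a rule fixed at its start, come within $\varepsilon G/(1-\alpha)$ of the optimum, for every discount factor $\alpha$ and any number of request types. Consequently, one offline problem, on a number of sampled scenarios depending only on $c$ and $\varepsilon$, estimates the optimal value with the same expected error. That offline problem may itself be hard. Both results rest on an exact inequality for Poisson arrivals and order-independent monotone rewards with bounded increments: seeing each of $K$ equal rounds at its start is worth at most $c-1$ additional rounds of requests, however large $K$ is.

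## 1 Introduction

When the requests of an online optimization problem follow a known distribution, the natural benchmark for an algorithm is the optimal online policy. Heinz, Kaibel, Peinhardt, Rambau, and Tuchscherer [8] showed how to approach this benchmark without solving the whole MDP. With $c$ controls per state, $d$ successors per control, and values in $[0,C]$, a linear program on about $(cd)^{\log\varepsilon/\log\alpha}$ states determines the optimal value at one state up to $\varepsilon C$. The exponent grows with the horizon $1/(1-\alpha)$, and they point out that this is unavoidable for their programs in general. Their experiments use $\alpha=0.7$, so they look only a few requests ahead. In a large system, thousands of requests may arrive before a decision stops mattering.

This paper asks how many stages of decision making such a system really has. We consider problems whose cost is an arbitrary function of *which* decisions have been made, regardless of their order, and in which a single decision has bounded impact. The cost may be the optimal value of a bin packing, scheduling, or routing instance that the decisions build up. For these problems we obtain three results.

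- **Structure.** Divide a stationary Poisson stream into rounds with $\ell$ expected requests each. A policy that sees each round at its start gains at most $(c-1)G\ell$ over the best policy that fixes its rule before each round. Here $G$ bounds the range of the marginal costs. The bound is on the *total* gain and does not grow with the number of rounds (Theorems 1 and 2).
- **Approximation.** For discounted MDPs of this kind, the numbers of rounds and of sampled scenarios needed for additive error $\varepsilon C$ depend only on $c$ and $\varepsilon$ (Theorems 3 and 5). For fixed $c$ and $\varepsilon$, estimating the optimal online value thus reduces to an offline problem whose number of decisions is linear in the horizon.
- **Tightness.** The bound $(c-1)G\ell$ is optimal up to an absolute constant when $c\ge20$ and there are at least $c^2$ rounds (Theorem 6).

Sparse sampling [10] and sampled scenario trees [13] remove the dependence on $d$, but remain exponential in the number of stages. The nearest structural results concern block-adaptive policies, introduced for stochastic knapsack in [2] and extended by Fu, Li, and Xu [7] to dynamic programs with a monotone internal value of constant range. In network revenue management, infrequent re-solving is nearly optimal when the numbers of resources and request types are fixed [5]. That analysis compares with the clairvoyant optimum, which in our setting can differ from the online optimum by a constant per request. Cetin, Chen, and Goldberg [6] obtain efficient near-optimal policies for sparse packing problems, even with correlated requests, by solving a convex relaxation. Our results are incomparable with theirs: we need independent requests but allow nonconvex costs.

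Several ingredients have precedents. Our lower bound on the cost is an information relaxation in the sense of [3]. Theorem 1 trades information for extra arrivals, in the spirit of Bulow and Klemperer [4], and its one-round case is essentially a Poisson form of McDiarmid's comparison argument [11]. We use a supermartingale property of marginal values, which is related to the martingale bid prices of Akan and Ata [1]. The new step is a potential that bounds the value of information over all rounds at once.

Section 2 sets up the model, and Section 3 proves the structural result. Section 4 applies it to discounted MDPs, target date assignment, and submodular rewards. The sampling method and its consequences for complexity follow in Section 5. Section 6 contains the lower bound.

## 2 Preliminaries

We identify multisets over a finite set $I$ with vectors $x\in\mathbb N^I$. We write $|x|$ for the sum of the coordinates and $x+i$ for $x$ with one more copy of $i$. The *increments* of a function $f$ are $D_if(x):=f(x+i)-f(x)$. For $\mu\in\mathbb R_+^I$, let $\mathrm{Po}(\mu)$ be the law of a vector of independent Poisson variables with means $\mu(i)$.

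There is a finite set $R$ of $d$ *request types*. Type $r$ has a nonempty set $U(r)$ of at most $c$ *controls*, where $c\ge2$. A *decision* is a pair $(r,u)$ with $u\in U(r)$, and $Z$ is the set of decisions. A *configuration* is a multiset $x\in\mathbb N^Z$. For a *batch* $b\in\mathbb N^R$, let $A(b)$ be the set of configurations obtained by giving a control to every request of $b$. Note that $|A(b)|\le c^{|b|}$.

**Definition 1 (order-independent MDP).** Let $F:\mathbb N^Z\to\mathbb R$ satisfy $F(0)=0$ and have all increments in $[0,G]$. Requests $r_1,r_2,\dots$ are drawn independently from a distribution $\rho$ on $R$. At stage $j\ge1$ the policy sees $r_j$, chooses $u_j\in U(r_j)$, and moves to $x_j=x_{j-1}+(r_j,u_j)$. The initial state $i_0$ has $x_0=0$ and no pending request. The cost of a policy $\mu$ is
$$J_\mu(i_0):=\mathbb E\sum_{j\ge1}\alpha^j\big(F(x_j)-F(x_{j-1})\big),\qquad 0<\alpha<1 .$$

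We put $J^*(i_0):=\inf_\mu J_\mu(i_0)$ and $C:=G/(1-\alpha)$. Any other initial configuration $x$ is covered by using $F(x+\cdot)-F(x)$. The definition includes every deterministic system driven by such requests and controls, with stage costs in $[0,G]$, in which exchanging two consecutive decisions changes neither the resulting state nor the sum of their costs.

**Definition 2 ($K$-round problem).** Given intensities $\lambda_1,\dots,\lambda_K\in\mathbb R_+^R$, round $k$ brings an independent batch with law $\mathrm{Po}(\lambda_k)$. Let $X_k$ be the configuration of all decisions made up to the end of round $k$. The goal is to minimize a cost $\mathbb E\sum_kF_k(X_k)$ or to maximize a reward $\mathbb E\sum_k\Phi_k(X_k)$. We distinguish three kinds of policies.

- A *preview policy* sees the whole batch of a round before choosing its controls.
- An *online policy* receives the batch as a Poisson process in time and decides each request on arrival.
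- A *table policy* fixes, before each round, a distribution on $U(r)$ for every type $r$. Each request of the round draws its control independently from this *table*.

Policies may be randomized and may depend on the earlier rounds. Every table policy is online, and every online policy can be simulated by a preview policy. Hence the optimal costs $\underline J$, $J^{\rm on}$, and $\overline J$ of preview, online, and table policies satisfy $\underline J\le J^{\rm on}\le\overline J$.

Choosing a table for intensity $\lambda$ amounts to choosing a vector in
$$N(\lambda):=\Big\{\nu\in\mathbb R_+^Z \;\Big|\; \sum_{u\in U(r)}\nu(r,u)=\lambda(r)\ \ \forall r\in R\Big\}.$$
The decisions of the round then have law $\mathrm{Po}(\nu)$. Finally, we set
$$\lambda^*(r):=\max_{1\le k\le K}\lambda_k(r),\qquad \lambda_0(r):=(|U(r)|-1)\,\lambda^*(r).$$

## 3 The Structural Result

A preview policy has an advantage in every round. The following theorem shows that a single supply of extra requests at the beginning pays for all of them.

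**Theorem 1.** *Consider a $K$-round problem whose rewards $\Phi_1,\dots,\Phi_K$ are nondecreasing and have bounded increments. Add a round $0$ of intensity $\lambda_0$, whose decisions are included in $X_1,\dots,X_K$. Then the best table policy for rounds $0,\dots,K$ earns at least as much as the best preview policy for rounds $1,\dots,K$.*

For equal rounds, round $0$ is at most as large as $c-1$ ordinary rounds. The version for costs needs no monotonicity.

**Theorem 2.** *Consider a $K$-round problem with costs $F_k$. Suppose that, for each $k$ and $r$, all increments $D_{(r,u)}F_k(x)$ lie in one interval of length $G_k(r)$, and put $G(r):=\sum_kG_k(r)$. Then*
$$\underline J\le J^{\rm on}\le\overline J\le\underline J+\sum_{r\in R}\lambda_0(r)\,G(r).$$
*In particular, if all rounds have the same intensity $\lambda$ with $|\lambda|=\ell$, and $G(r)\le G$ for all $r$, then $\overline J-\underline J\le(c-1)G\ell$.*

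To prove Theorem 1 we interpolate between its two sides. For $s\in[0,1]$ define a problem $P_s$ as follows. Round $0$ has intensity $(1-s)\lambda_0$ and is decided by a table. In round $k\ge1$ the policy chooses $\nu\in N((1-s)\lambda_k)$. It then receives decisions $Y\sim\mathrm{Po}(\nu)$ and an independent batch $B\sim\mathrm{Po}(s\lambda_k)$, and it assigns controls to $B$ after seeing both.

With $\Phi_0:=0$ and $W_K^s:=\Phi_K$, the Bellman equations for the optimal reward $v(s)$ of $P_s$ are
$$
\begin{aligned}
Q_k^s(y,b)&=\max_{a\in A(b)}W_k^s(y+a),\\
W_{k-1}^s(x)&=\Phi_{k-1}(x)+\max_{\nu\in N((1-s)\lambda_k)}\mathbb E\,Q_k^s(x+Y,B),\\
v(s)&=\max_{\nu\in N((1-s)\lambda_0)}\mathbb E\,W_0^s(Y).
\end{aligned}\tag{1}
$$
The maxima exist by compactness. Theorem 1 asserts that $v(0)\ge v(1)$. Directly from (1),
$$Q_k^s(y,b+r)=\max_{u\in U(r)}Q_k^s(y+(r,u),b).\tag{2}$$

Let $L$ be the sum over $k$ of the bounds on the increments of $\Phi_k$. By backward induction and (2), all increments of $W_k^s$, and of $Q_k^s$ in either argument, lie in $[0,L]$. For any $f$ with increments in $[0,L]$ and $Y'\sim\mathrm{Po}(h\mu)$, we have
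$$\Big|\mathbb Ef(y+Y')-f(y)-h\sum_i\mu(i)D_if(y)\Big|\le Lh^2|\mu|^2.\tag{3}$$
Indeed, $f(y+Y')-f(y)$ differs from $\sum_iY'(i)D_if(y)$ by at most $L|Y'|(|Y'|-1)$.

The potential is built from the sum of all entries of a vector except the largest:
$$\psi(p):=\sum_up_u-\max_up_u=\min_{u'}\sum_{u\ne u'}p_u .$$
The second expression shows that $\psi$ is nondecreasing and concave.

*Proof (Theorem 1).* Fix $0<h\le s\le1$. We show that $v(s-h)\ge v(s)-O(h^2)$, where implied constants depend on the instance but not on $s$, $h$, or the configuration. We omit the superscript $s$ and define
$$\Psi_k(x):=\sum_{r\in R}\lambda^*(r)\,\psi\Big(\big(D_{(r,u)}W_k(x)\big)_{u\in U(r)}\Big).$$
Then $0\le\Psi_k\le L|\lambda_0|$.

*Step 1: the potential pays for information.* Fix $k\ge1$ and $x$. Let $\nu$ attain the maximum for $W_{k-1}(x)$ in (1), and let $Y$ and $B$ be as there. Fix a maximizer $a(y,b)$ for each $Q_k(y,b)$, so that the next configuration is $X:=x+Y+a(x+Y,B)$. Put
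$$
\begin{aligned}
p(r,u)&:=Q_k(x+Y+(r,u),B)-Q_k(x+Y,B),\\
\delta(r)&:=\mathbb E\max_up(r,u)-\max_u\mathbb E\,p(r,u)\ \ge 0 .
\end{aligned}
$$
Thus $\delta(r)$ is the gain from deciding one extra request of type $r$ after seeing the round rather than before.

The assignment $a(x+Y,B)$ remains available when $(r,u)$ is added to $x$, and so does $\nu$. Since $\Phi_{k-1}$ is nondecreasing, this gives
$$p(r,u)\ge D_{(r,u)}W_k(X)\qquad\text{and}\qquad D_{(r,u)}W_{k-1}(x)\ge\mathbb E\,p(r,u).$$
By the definition of $\psi$, we also have $\psi(\mathbb E\,p(r,\cdot))=\mathbb E\,\psi(p(r,\cdot))+\delta(r)$. As $\psi$ is nondecreasing and $\lambda^*\ge\lambda_k$, it follows that
$$\Psi_{k-1}(x)\ge\mathbb E\,\Psi_k(X)+\sum_r\lambda_k(r)\,\delta(r).\tag{4}$$

*Step 2: moving requests into the tables.* We show by backward induction on $k$ that
$$W_k^{s-h}(x)\ge W_k(x)-h\Psi_k(x)-O(h^2)\qquad\text{for all }x.\tag{5}$$
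For $k=K$ this holds because $\Psi_K\ge0$. Assume (5) for some $k\ge1$, and keep the notation of Step 1.

Write $B=B'+B''$ with independent $B'\sim\mathrm{Po}((s-h)\lambda_k)$ and $B''\sim\mathrm{Po}(h\lambda_k)$. Let $u_r$ maximize $\mathbb E\,p(r,u)$. Let $Y'$ arise from $B''$ by giving control $u_r$ to every request of type $r$. Then $Y+Y'$ is independent of $B'$ and has law $\mathrm{Po}(\nu')$ for some $\nu'\in N((1-s+h)\lambda_k)$. Hence a policy for $P_{s-h}$ can move from $x$ to
$$X':=x+Y+Y'+a(x+Y+Y',B').$$
We have $X'=X$ unless $B''\neq0$, which has probability $O(h)$. Since $\Psi_k$ is bounded, the induction hypothesis yields
$$W_{k-1}^{s-h}(x)\ge\Phi_{k-1}(x)+\mathbb E\,Q_k(x+Y+Y',B')-h\,\mathbb E\,\Psi_k(X)-O(h^2).\tag{6}$$

Define $p'$ like $p$, with $B'$ in place of $B$. Condition on $(Y,B')$ and expand both terms below in $B''$, using (2) and (3):
$$
\begin{aligned}
&\mathbb E\,Q_k(x+Y,B)-\mathbb E\,Q_k(x+Y+Y',B')\\
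&\qquad=h\sum_r\lambda_k(r)\,\mathbb E\big[\max_up'(r,u)-p'(r,u_r)\big]+O(h^2).
\end{aligned}
$$
Since $p'$ and $p$ are bounded and agree when $B''=0$, the right side is $h\sum_r\lambda_k(r)\delta(r)+O(h^2)$. Substituting into (6) gives
$$W_{k-1}^{s-h}(x)\ge W_{k-1}(x)-h\Big(\sum_r\lambda_k(r)\delta(r)+\mathbb E\,\Psi_k(X)\Big)-O(h^2).$$
By (4), this implies (5) for $k-1$.

*Step 3: round $0$ pays for the potential.* Now let $\nu$ attain $v(s)$ in (1), and let $Y\sim\mathrm{Po}(\nu)$. For each $r$ select one control that maximizes $\mathbb E\,D_{(r,u)}W_0(Y)$. Raise $\nu(r,u)$ by $h\lambda^*(r)$ for each of the other $|U(r)|-1$ controls. The new vector lies in $N((1-s+h)\lambda_0)$, and it adds a decision only with probability $O(h)$. By (5) and (3),
$$v(s-h)\ge v(s)+h\sum_r\lambda^*(r)\,\psi\Big(\big(\mathbb E\,D_{(r,u)}W_0(Y)\big)_{u}\Big)-h\,\mathbb E\,\Psi_0(Y)-O(h^2).$$
Since $\psi$ is concave, the sum is at least $\mathbb E\,\Psi_0(Y)$. Thus $v(s-h)\ge v(s)-O(h^2)$.

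Taking $h=1/M$ and summing over $s=h,2h,\dots,1$ gives $v(0)\ge v(1)-O(1/M)$. Let $M\to\infty$. $\square$

*Proof (Theorem 2).* Let $\beta_k(r)$ be the upper end of the interval for $k$ and $r$, and put
$$\Phi_k(x):=\sum_{(r,u)\in Z}\beta_k(r)\,x(r,u)-F_k(x).$$
The increments $D_{(r,u)}\Phi_k$ lie in $[0,G_k(r)]$. The linear term does not depend on the controls, so maximizing the reward is the same as minimizing the cost.

Run the table policy of Theorem 1, generating round $0$ internally from fictitious requests. This is a randomized table policy for rounds $1,\dots,K$. Deleting a fictitious decision of type $r$ lowers the total reward by at most $G(r)$. The expected loss from all deletions is therefore at most $\sum_r\lambda_0(r)G(r)$. $\square$

*Remark 1.* Suppose that exactly $n$ i.i.d. requests arrive and that the only cost is a terminal one with $|D_zF|\le G$. Couple this sequence with a Poisson stream of mean $n$ so that one is a prefix of the other. A policy for either model can be run in the other, and the final configurations differ in at most $\sqrt n$ decisions in expectation. So the two optimal online costs differ by at most $G\sqrt n$.

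## 4 Applications

We first turn to discounted MDPs. Here the passage to Poisson arrivals is exact.

**Theorem 3.** *Let an order-independent MDP and $0<\varepsilon<1$ be given. Put*
$$n:=\frac{\alpha}{1-\alpha},\qquad\theta:=\frac{\varepsilon}{2c},\qquad K:=\Big\lceil\frac1\theta\ln\frac2\varepsilon\Big\rceil .$$
*Consider the $K$-round problem with $\lambda_k:=n\theta\rho$ and $F_k:=\pi_kF$, where $\pi_k:=e^{-k\theta}-e^{-(k+1)\theta}$ for $k<K$ and $\pi_K:=e^{-K\theta}$. There is a randomized policy $\mu$ for the MDP that uses at most $K$ tables, each for a block of consecutive requests, such that*
$$\underline J\le J^*(i_0)\le J_\mu(i_0)\le\underline J+\varepsilon C.$$

*Proof.* Let requests arrive in continuous time at rate $n$, and let $X(t)$ be the configuration of an online policy at time $t$. Let $\tau$ be an independent exponential time of mean $1$.

The $j$-th request precedes $\tau$ with probability $(n/(n+1))^j=\alpha^j$. Conditioned on this event, the first $j$ interarrival times are independent exponentials of rate $n+1$, independent of the types. A continuous-time policy fed with artificial interarrival times of this law is therefore a policy for the MDP with cost $\mathbb EF(X(\tau))$. Conversely, a policy for the MDP is a continuous-time policy that ignores the times. Hence $J^*(i_0)=\inf\mathbb EF(X(\tau))$.

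Let round $k$ be the interval $((k-1)\theta,k\theta]$, and put $\tau':=\theta\min\{K,\lfloor\tau/\theta\rfloor\}$. Then $\mathbb EF(X(\tau'))=\mathbb E\sum_kF_k(X_k)$. Every policy satisfies
$$0\le\mathbb EF(X(\tau))-\mathbb EF(X(\tau'))\le Gn\,\mathbb E(\tau-\tau')\le Gn(\theta+e^{-K\theta}).$$
The first inequality gives $\underline J\le J^*(i_0)$. Let $\mu$ be an optimal table policy, continued with its last table after time $K\theta$. By Theorem 2,
$$J_\mu(i_0)\le\underline J+(c-1)Gn\theta+Gn(\theta+e^{-K\theta})\le\underline J+\varepsilon C.\qquad\square$$

Since the intensities in Theorem 2 may vary, a type can record the day on which a request is released. This covers a Poisson version of the *target date assignment problem* [9], the test case of [8]. Items arrive at a rate that is constant within each day. Each must be assigned at once to one of the next four days, and the cost is the sum of the optimal numbers of bins for the days.

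Take (release day, size) as the type, with finitely many days and sizes. All increments lie in $[0,1]$. If each day is split into $M$ equal rounds, then $\lambda^*(r)$ is a fraction $1/M$ of the total intensity of $r$. By Theorem 2, revising the assignment rule $M$ times a day loses at most $3/M$ bins per expected item against the optimal online policy. This holds for every daily load and size distribution. With $c$ possible dates, and any downstream problem in which one request raises the cost by between $0$ and $G$, the bound is $(c-1)G/M$.

For rewards with diminishing returns, Theorem 1 gives a relative guarantee.

**Corollary 1.** *Let requests arrive as a stationary Poisson process on $[0,1]$. Let the terminal reward $\Phi$ be nondecreasing with $\Phi(0)=0$, and let every $D_z\Phi$ be nonincreasing. For each $M\ge c$, some table policy with $M$ equal rounds earns at least $1-(c-1)/M$ times the optimal online reward.*

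*Proof.* Let $\lambda$ be the total intensity and $K:=M-c+1$. Apply Theorem 1 with $\lambda_k=\lambda/K$. By monotonicity we may enlarge round $0$ to intensity $(c-1)\lambda/K$, and we split it into $c-1$ rounds with the same table. This yields a table policy for $M$ rounds of intensity $\lambda/K$ that earns at least the optimal online reward.

Run it on the real rounds, of intensity $\lambda/M$, padded with fictitious requests. Given all decisions, each is real independently with probability $K/M$. List the decisions in a fixed order. By diminishing returns, the increment of a real decision does not fall when earlier fictitious ones are deleted. So a fraction at least $K/M$ of the reward remains in expectation. $\square$

## 5 Algorithmic Approach

We estimate $\underline J$ by a scenario tree that branches only between rounds. Take a rooted tree of depth $K$ in which every inner node has $m$ children. Give each node $v$ of depth $k(v)\ge1$ an independent batch $B_v\sim\mathrm{Po}(\lambda_{k(v)})$, and solve
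$$\hat J:=\min\Big\{\sum_vm^{-k(v)}F_{k(v)}\Big(\sum_{w\preceq v}a_w\Big)\;\Big|\;a_v\in A(B_v)\ \ \forall v\Big\}.\tag{T}$$
Here $v$ and $w$ range over non-root nodes, and $w\preceq v$ means that $w$ lies on the path from the root to $v$. Problem (T) is an offline problem that chooses one control for each sampled request. Its analysis follows the usual pattern for sampled trees [10, 13]. We use two standard Poisson inequalities (see [15]), whose short proof we include.

**Lemma 1.** *If $X\sim\mathrm{Po}(\mu)$ and $|D_if|\le L_i$ for all $i$, then*
$$\operatorname{Var}f(X)\le\sum_i\mu(i)L_i^2,\qquad \ln\mathbb E\,e^{f(X)-\mathbb Ef(X)}\le\sum_i\mu(i)\big(e^{L_i}-1-L_i\big).$$

*Proof.* Let $X_t\sim\mathrm{Po}(t\mu)$ and $f_t(x):=\mathbb Ef(x+X_{1-t})$, so that $|D_if_t|\le L_i$. For $\chi(y)=y^2$ or $\chi(y)=e^y$,
$$\frac{d}{dt}\mathbb E\chi(f_t(X_t))=\sum_i\mu(i)\,\mathbb E\big[\chi(f_t+D_if_t)-\chi(f_t)-\chi'(f_t)D_if_t\big](X_t).$$
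The right side is at most $\sum_i\mu(i)L_i^2$ in the first case, and at most $\sum_i\mu(i)(e^{L_i}-1-L_i)\,\mathbb Ee^{f_t(X_t)}$ in the second. Integrate over $[0,1]$. $\square$

**Theorem 4.** *Consider a $K$-round problem with $|D_zF_k|\le G_k$ for all $z$, and $\sum_kG_k\le G$. Let $\Lambda:=\sum_{k\ge1}|\lambda_k|$ and $m\ge4\ln c$. Then*
$$\underline J-4G\Lambda\sqrt{\frac{\ln c}{m}}\le\mathbb E\hat J\le\underline J,\qquad\operatorname{Var}\hat J\le\frac{G^2\Lambda}{m}.$$

*Proof.* Applying an optimal preview policy along every path gives a solution of (T) with expected cost $\underline J$. Hence $\mathbb E\hat J\le\underline J$. One more request at depth $k$ changes $\hat J$ by at most $Gm^{-k}$. So Lemma 1 bounds the variance by $\sum_km^k|\lambda_k|G^2m^{-2k}\le G^2\Lambda/m$.

For the remaining inequality, let $V_k(x)$ be the optimal preview cost of the rounds after $k$. For a node $v$, let $\hat V_v(x)$ be its sampled counterpart on the subtree below $v$. Both vanish at depth $K$. Put $t:=\sqrt{m\ln c}/G$ and
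$$\gamma_k:=\sup_x\ln\mathbb E\exp\big(t(V_k(x)-\hat V_v(x))\big),\qquad k(v)=k .$$

Fix $x$ and a node $v$ of depth $k-1$. With $w$ ranging over the children of $v$, we have $V_{k-1}(x)=\mathbb Ef(B_w)$ and $\hat V_v(x)=\frac1m\sum_w\hat f_w$, where
$$f(b):=\min_{a\in A(b)}(F_k+V_k)(x+a),\qquad\hat f_w:=\min_{a\in A(B_w)}(F_k+\hat V_w)(x+a).$$
The difference $\Delta:=f(B_w)-\hat f_w$ is at most $\max_{a\in A(B_w)}(V_k-\hat V_w)(x+a)$. Since $\hat V_w$ is independent of $B_w$, Jensen's inequality and a sum over $a$ give
$$\mathbb E[e^{t\Delta/m}\mid B_w]\le\big(c^{|B_w|}e^{\gamma_k}\big)^{1/m}.$$
The $\hat f_w$ are independent, and therefore
$$\ln\mathbb E\,e^{t(V_{k-1}(x)-\hat V_v(x))}\le\gamma_k+m\ln\mathbb E\,e^{\varphi(B_w)},\qquad
\varphi(b):=\frac{t(V_{k-1}(x)-f(b))+|b|\ln c}{m}.$$

The mean of $\varphi(B_w)$ is $|\lambda_k|(\ln c)/m$. The increments of $f$ are at most $G$ in absolute value, so those of $\varphi$ are at most $\frac32\sqrt{(\ln c)/m}\le1$. Lemma 1 and the bound $e^y-1-y\le y^2$ on $[0,1]$ yield $\gamma_{k-1}\le\gamma_k+4|\lambda_k|\ln c$. Thus $\underline J-\mathbb E\hat J\le\gamma_0/t\le4\Lambda(\ln c)/t$. $\square$

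Combining this with Theorem 3 gives our counterpart of the local approximation theorem of [8].

**Theorem 5.** *For all $c\ge2$ and $0<\varepsilon<1$ there are $m$ and $K$ with $m^K\le\exp\big(O(\frac c\varepsilon\log^2\frac c\varepsilon)\big)$ such that the following holds. For every order-independent MDP with at most $c$ controls per request, one can sample an instance of* (T) *with these properties:*

*(i) It has $m^K$ leaves, a number independent of $\alpha$, $d$, and $F$. It contains at most $m^K/(1-\alpha)$ requests in expectation.*

*(ii) Its value satisfies $\mathbb E\hat J\le J^*(i_0)$ and $\mathbb E\,|\hat J-J^*(i_0)|\le\varepsilon C$.*

*Proof.* Apply Theorem 3 with $\varepsilon/2$, and put $\kappa:=\ln(5/\varepsilon)$. Then $\Lambda=nK\theta\le n\kappa$. Since $C=G(n+1)$, we get $G\Lambda\le C\kappa$ and $G\sqrt\Lambda\le C\kappa/2$. By Theorem 4,
$$\mathbb E\,|\hat J-\underline J|\le5C\kappa\sqrt{(\ln c)/m}.$$
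This is at most $\varepsilon C/2$ for $m:=\lceil100\,\varepsilon^{-2}\kappa^2\ln c\rceil$. The expected number of requests is at most $2m^Kn\theta\le m^K/(1-\alpha)$. $\square$

The inequality $\mathbb E\hat J\le J^*(i_0)$ holds for all choices of $m$, $K$, and $\theta$. A small tree therefore already gives a statistical lower bound against which a simulated policy can be evaluated.

**Corollary 2.** *Fix $c$ and $\varepsilon$. Consider order-independent MDPs with rational data in which $\rho$ is listed explicitly, $1/(1-\alpha)$ is polynomially bounded in the input length, and $F$ is computable in polynomial time. Given $\beta$, the problem of distinguishing $J^*(i_0)\le\beta$ from $J^*(i_0)\ge\beta+\varepsilon C$ is in promise-AM. It is thus not PSPACE-hard under many-one reductions unless $\mathrm{PSPACE}=\mathrm{AM}$.*

*Proof.* Arthur samples the tree of Theorem 5 for accuracy $\varepsilon/8$. He can do this in polynomial time up to total variation error $1/12$. Merlin supplies the controls, and Arthur accepts if their cost is below $\beta+\varepsilon C/2$. By Markov's inequality, the error probability is at most $1/4+1/12$. $\square$

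*Remark 2.* For online matching with a prescribed arrival order, approximating the optimal online value within some constant factor is PSPACE-hard [12]. Teng and Yang [14] note that such reductions rely on the fixed order, and they study hardness for random-order and i.i.d. arrivals.

Our results give an upper bound for stationary Poisson arrivals, weights in $[0,1]$, and at most $c-1$ neighbors per request. Allow a request to be rejected or assigned to any neighbor, and charge $1$ for each assignment to a vertex beyond its first. Such assignments never help, so the optimal online value is unchanged. The objective is now order-independent with increments in $[-1,1]$. Suppose that the expected number $n\ge1$ of requests is polynomially bounded. By Theorems 2 and 4, the gap problem with additive error $\varepsilon n$ is in promise-AM for fixed $c$ and $\varepsilon$.

Sampled trees also produce a policy, although the branching now depends on $d$. Give each request an independent uniform tag in $\{1,\dots,q\}$, and call a map from (type, tag) to feasible controls a *pure table*. Modify (T) so that each inner node chooses one pure table for the batches of all its children. Before each round, sample a fresh tree for the remaining rounds, solve it from the current configuration, and use the table at its root.

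**Proposition 1.** *For costs as in Theorem 4, this policy has expected cost at most*
$$\overline J+\frac{2cG\Lambda}{q}+\frac{KG\,(Kdq\ln c+\Lambda)}{\sqrt m}.$$

*Proof.* Rounding a table to multiples of $1/q$ changes each control with probability at most $c/q$, and each change costs at most $2G$. By backward induction, the optimum over pure tables is at most $\overline J+2cG\Lambda/q$.

For this restricted problem, let $Q_k(x,\sigma)$ be the optimal remaining cost when $\sigma$ is used in round $k$. Let $\hat Q_k(x,\sigma)$ be its sampled counterpart. Put $t:=\sqrt m/G$, $\gamma_K:=0$, and
$$\gamma_{k-1}:=\sup_x\ln\mathbb E\exp\Big(t\max_\sigma(Q_k-\hat Q_k)(x,\sigma)\Big).$$
For fixed $\sigma$, the difference $Q_k-\hat Q_k$ is an average of $m$ independent terms. Each is a centered function of a child's batch, with increments at most $G$ in absolute value, plus the error of that child's subtree.

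Given the batch, the subtree error $\Delta$ satisfies $\mathbb Ee^{t\Delta/m}\le e^{\gamma_k/m}$ by Jensen's inequality. Lemma 1 therefore gives $\ln\mathbb Ee^{t(Q_k-\hat Q_k)}\le\gamma_k+|\lambda_k|$. Summing over the at most $c^{dq}$ pure tables yields $\gamma_{k-1}\le\gamma_k+|\lambda_k|+dq\ln c$. Hence
$$\mathbb E\max_\sigma(Q_k-\hat Q_k)(x,\sigma)\le\eta:=(Kdq\ln c+\Lambda)/t.$$
Applying an optimal policy in the tree shows that $\mathbb E\min_\sigma\hat Q_k\le\min_\sigma Q_k$. So the chosen table $\hat\sigma$ satisfies $\mathbb E\,Q_k(x,\hat\sigma)\le\min_\sigma Q_k(x,\sigma)+\eta$. These losses add up over the $K$ rounds. $\square$

## 6 Lower Bounds

The dependence on both $c$ and $\ell$ in Theorem 2 is necessary, even if table policies are compared only with online policies.

**Theorem 6.** *For all $c\ge20$ and $K\ge c^2$, there are $K$-round problems with $c$ controls per request, equal rounds, arbitrarily large $\ell$, and $G=2$ in the sense of Theorem 2, such that $\overline J-J^{\rm on}\ge cG\ell/320$.*

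*Proof.* Let types and controls be the vertices $0,\dots,c-1$. Types are uniform, and the total intensity is $K\ell=c/20$. Regard a decision $(r,u)$ as an arc from $u$ to $r$. The *surplus* of a vertex is its indegree minus its outdegree, plus $1$ for vertex $0$. The surpluses always sum to $1$.

Call a vertex *bad* if its surplus is negative, or if it is different from $0$ and has an outgoing arc but no arc entering it from another vertex. The only cost is the final number of bad vertices. A new arc can make only its tail bad and can cure only its head. So all increments lie in $[-1,1]$.

An online policy can always choose the type of the previous request as its control, starting with $0$. Its arcs form a walk from $0$, and so $J^{\rm on}=0$.

Now fix a table policy. Suppose that a round starts in a configuration $x$ with no bad vertex and $|x|\le c/8$, and that it contains exactly two requests. Their decisions $(r,u)$ and $(r',u')$ are independent. Let $S$ consist of $0$ and the heads of the arcs of $x$. With probability at least $1-(2|S|+3)/c\ge1/2$, we have
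$$r,r'\notin S,\qquad r\ne r',\qquad u\ne r',\qquad u'\ne r.$$
On this event a bad vertex appears. If one of the new arcs is a loop, its vertex is bad. Otherwise $r$ and $r'$, which were isolated in $x$, both have surplus $1$, so another vertex has negative surplus.

Let $p$ be the probability that some round ends with a bad vertex. By Markov's inequality, $|X_{k-1}|\le c/8$ has probability at least $0.6$. Summing over the first round that ends with a bad vertex gives
$$p\ge K\cdot\frac12\cdot\frac{\ell^2e^{-\ell}}2\,(0.6-p).$$
Both $\ell$ and $K\ell^2$ are at most $1/400$, so $p\ge K\ell^2/7$. With probability at least $e^{-1/20}$, no later request has the type of that bad vertex, which then stays bad. Hence $\overline J\ge K\ell^2/8=c\ell/160$.

Finally, take independent copies on disjoint sets of types and add their costs. Restricted to one copy, a table policy for the union is a randomized table policy. So both $\ell$ and the lower bound are multiplied by the number of copies. $\square$

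*Remark 3.* Order independence cannot be dropped. Let the requests be fair bits, and charge $1$ whenever the control differs from the previous request. An online policy pays nothing. A table policy pays $1/2$ on average for every request except possibly the first of each round. With $n$ expected requests it loses at least $(n-K)/2$.

*Remark 4.* Theorem 5 is a reduction and does not by itself give a polynomial-time algorithm. Problem (T) inherits the combinatorial difficulty of $F$, and solving it may take exponentially many evaluations. Unlike the bounds of [8], the sampled bounds are statistical. Their error is measured against the total cost scale $C$, so they are suited to evaluating whole policies rather than single controls.
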